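# When Memoryless Feedback Can Remove the Linearization Error in AC Optimal Power Flow Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feedback controllers for AC optimal power flow (OPF) whose update is a static function of the present setpoints and measurements. The guarantees for the learned safe gradient flow of Ajeyemi et al. contain an optimality error and a constraint violation proportional to the errors of a linearized grid model. We remove both when the loads are constant, the measurements are exact, the cost is a convex function of the setpoints alone, and the initial point is strictly feasible. Our controller is bounded and explicit, has no internal state or clock, and needs only an upper bound on the grid sensitivities. It preserves strict feasibility and never increases the cost. Under a constraint qualification it converges to the Karush–Kuhn–Tucker (KKT) set of the true AC OPF, and it converges exponentially near a regular minimizer with an active constraint. It is discontinuous at the operating limits; a smooth version follows the same paths more slowly. Some such concession is necessary. On a two-bus feeder with an unknown load and one voltage meter, every locally Lipschitz memoryless controller that preserves feasibility and converges uniformly in the initial point has an error at least proportional to the uncertainty in the Jacobian.

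## I. Introduction

This work concerns the real-time control of distributed energy resources (DERs) in a distribution system whose loads are not measured. Ajeyemi, Chen, Colot, Cortés and Dall'Anese [1] use a neural network that maps the present setpoints and measurements to a rate of change of the setpoints. The network imitates the safe gradient flow [2], [3]. That flow needs the power flow Jacobian, which depends on the loads, so a constant linearization is used instead.

The linearization enters both guarantees of [1]. The distance to the optimizer has a residual term proportional to the Jacobian error [1, Theorem V.2]. The bound on the voltage violation contains twice the voltage linearization error [1, Proposition V.3]. We ask whether these terms are forced by the form of the controller.

*Prior work.* Upper bounds proportional to the Jacobian error also appear in [3], [4]. The methods we know that avoid this error add memory or an external signal. Picallo et al. [5] estimate the Jacobian under random excitation and reach a neighborhood of the optimizer. Safe extremum seeking [6] uses sinusoidal generators and $2n+2$ filter states for $n$ inputs, and obtains practical stability and practical safety; see also [7]. Direct search [8] and safe zeroth-order methods [9] store earlier evaluations, and the latter maintain exact feasibility.

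Our design borrows three ideas. Placing the measurement in the phase of a bounded oscillation is due to Scheinker and Krstić [10]. Raising the frequency as a gap closes, to obtain exact convergence, appears in Suttner [11], where additional controller states are used. Recentering while the cost level is lowered is the idea of Huard's method of centers [12]. Our lower bound uses loads that the measurements cannot distinguish, a consideration familiar from self-optimizing control [13].

*Contributions.* Results (c1)–(c3) assume constant loads, a convex cost that depends only on the setpoints, and a strictly feasible start.

*(c1)* We construct a bounded memoryless controller that uses no grid model beyond a sensitivity bound. With exact measurements it never violates a constraint. Under the Mangasarian–Fromovitz condition it converges to the KKT set from every strictly feasible point. An infinitely differentiable controller has the same properties.

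*(c2)* Near a regular minimizer with an active constraint, the first controller converges exponentially, with no residual term and uniformly in the initial point.

*(c3)* Near such a minimizer, a learned version started with a small margin remains feasible and has a residual linear in the training error. It requires much more accurate measurements than [1].

*(c4)* On a two-bus feeder with one voltage meter, we bound from below the error of every locally Lipschitz memoryless controller that converges from a full neighborhood, or that preserves feasibility and converges uniformly. The bound is proportional to the Jacobian uncertainty. It also shows that (c1) fails for costs with a voltage term.

To our knowledge, (c1)–(c2) are the first guarantees of exact optimality and feasibility for model-free OPF feedback with neither auxiliary states nor an external signal.

Section II formulates the problem and Section III gives the controller. Section IV describes the two-bus feeder, Section V states the results, and Section VI concludes. Proofs are in the appendix.

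*Notation.* Norms are Euclidean. The letters $c$ and $C$ denote positive constants that may change from line to line.

## II. Problem Formulation and Controller Model

### A. AC OPF Formulation

Let $u\in\mathbb R^n$, $n=2G$, collect the active and reactive setpoints of $G$ DERs. Let $s$ be the constant, unknown load vector. The measurements $\xi=H(u;s)$ are the monitored voltage and current magnitudes, or their squares.

Write all voltage, current and device limits as $g_k(u,\xi)\le0$, $k=1,\dots,m$, with known $C^\infty$ functions $g_k$. The device limits define a compact set $\mathcal C$. With $y_k(u):=-g_k(u,H(u;s))$, the AC OPF is

$$\min_{u}\ \phi(u)\quad\text{s.t.}\quad y_k(u)\ge0,\quad k=1,\dots,m. \tag{1}$$

Its feasible set $\mathcal S\subseteq\mathcal C$ need not be convex. Let $\mathcal S^\circ$ be the set where all $y_k>0$.

**Assumption 1** (*Power flow map*). $H$ is $C^2$ in $(u,s)$ for $u$ in a neighborhood of $\mathcal C$. A number $B>0$ is known such that $\|\nabla y_k\|\le B$ on $\mathcal S$ for all $k$ and all loads considered. □

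**Assumption 2** (*Cost*). $\phi:\mathbb R^n\to\mathbb R$ is known, convex and $C^\infty$. □

Assumption 2 covers the curtailment and reactive power cost in the experiments of [1]. It excludes the optional voltage term in the formulation of [1].

### B. Memoryless Controllers

The controller of [1] has the form

$$\dot u=\mathcal F(u,\xi),\qquad \xi=H(u;s), \tag{2}$$

where we absorb the gain and the fixed operating limits into $\mathcal F$. We call any such controller *memoryless*. The map $\mathcal F$ cannot depend on $s$, on time, or on past data.

**Problem 1.** Determine whether one memoryless controller can remain feasible and converge to a solution of (1) for every load considered. □

### C. Motivations and Rationale

△ *The obstruction.* Two loads can give the same measurement at the same setpoint and yet have different optimizers. An equilibrium for one is then an equilibrium for the other.

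△ *The cost as a clock.* A flow that approaches an active limit from inside need not have any strictly feasible equilibrium. Along such a flow the known cost can decrease monotonically, so it can replace time in a probing signal.

△ *The slack as a scale.* The remaining decrease in cost tends to zero, so the probing must become finer. The measured slack tells the controller how fine.

## III. Model-Free OPF Pursuit

### A. Algorithmic Design

Define the *slack*

$$\sigma:=\Big(\sum_{k=1}^m\frac1{-g_k(u,\xi)}\Big)^{-1}$$

when all $g_k<0$, and set $\sigma:=0$ otherwise.

Fix a $C^\infty$ function $\chi$ supported in $[1/2,2]$ such that $\sum_{j\in\mathbb Z}\chi(2^j\sigma)^2=1$ for all $\sigma>0$. One obtains it by normalizing a bump that is positive on $(1/2,2)$. At most two consecutive terms of the sum are nonzero. Fix also

$$0<\alpha\le\frac1{16\,n^{3/2}B}. \tag{3}$$

Define a phase $\tau$ and a vector $z(u,\sigma)\in\mathbb R^n$ by

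$$\tau:=\phi(u)+\frac\alpha2\sigma^2,\qquad z_i:=\sqrt2\sum_{j\in\mathbb Z}\chi(2^j\sigma)\cos\big(16^j(n+i)\,\tau\big). \tag{4}$$

Let $Q:=\|\nabla\phi\|^2I-\nabla\phi\nabla\phi^\top$. For $\sigma>0$, the controller is

$$\boxed{\ \dot u=F(u,\xi):=-\sigma\nabla\phi(u)+Q(u)\,z(u,\sigma).\ } \tag{5}$$

Since $|z_i|\le2$, the map $F$ is bounded for $u\in\mathcal C$. Since $Q\nabla\phi=0$,

$$\dot\phi=-\sigma\|\nabla\phi\|^2. \tag{6}$$

The second term of (5) oscillates within a level set of the cost. The phase $\tau$ runs more slowly while the slack is increasing, so the flow spends more time moving in directions that gain slack.

### B. Smooth and Learned Implementations

The map $F$ does not in general extend continuously to $\sigma=0$. The *smooth implementation* is

$$\dot u=e^{-1/\sigma}F(u,\xi), \tag{7}$$

extended by zero where $\sigma=0$. On bounded sets, each derivative of $\sigma$ and of $F$ is bounded by a power of $1/\sigma$. Hence (7) is $C^\infty$ in $(u,\xi)$ everywhere.

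For the *learned implementation*, fix $\epsilon>0$. Let $\hat\sigma$ be the slack computed from measurements with a time-measurable error of norm at most $\epsilon_n$. Let $\sigma_{\max}$ bound the slack for $u\in\mathcal C$.

Let $\mathcal Z^{\mathsf{NN}}$ be a Lipschitz neural network with $\|\mathcal Z^{\mathsf{NN}}-z\|\le\epsilon^{\mathsf{NN}}$ on $\mathcal C\times[\epsilon^2,\sigma_{\max}]$. This is the analogue of [1, Assumption 5], and such ReLU networks exist for every $\epsilon^{\mathsf{NN}}>0$ [14]. The update is

$$\dot u=\eta(\hat\sigma)\big[-\hat\sigma\nabla\phi+Q\,\mathcal Z^{\mathsf{NN}}(u,\hat\sigma)\big],\qquad \eta(\hat\sigma):=\min\{1,\max\{0,\hat\sigma/\epsilon^2-1\}\}. \tag{8}$$

## IV. A Two-Bus Feeder

The lower bound uses the following exact AC model. A substation at $1$ p.u. feeds one bus through a line of resistance $1$ p.u. The bus hosts a DER with injection $u=p+\mathrm jq$ and an unknown net load $s\in\mathbb C$. Only its voltage magnitude $V$ is measured.

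The power flow equation is $u-s=V^2-Ve^{\mathrm j\vartheta}$, where $\vartheta$ is the voltage angle. Eliminating $\vartheta$ gives $|V^2-(u-s)|=V$. Set $\overline V=1.05$ and $u^0=\overline V^2-\overline V$. The high-voltage solution $V(u-s)$ is smooth near $u-s=u^0$. Implicit differentiation at that point gives

$$V_p=\frac1{2\overline V-1},\quad V_q=V_{pq}=0,\quad V_{pp}=-2V_p^3,\quad V_{qq}=-\frac{V_p}{\overline V}. \tag{9}$$

Let $\phi(u)=\frac12|u-u^0-\frac14|^2$ and $\lambda_0=1/(4V_p)$. Take $\mathcal C$ to be a small closed disk centered at $u^0$. We consider two problems on $\mathcal C$.

△ *(P1) Active limit.* Minimize $\phi$ subject to $V\le\overline V$.

△ *(P2) Voltage cost.* Minimize $\phi+\lambda_0V$, with voltage limits wide enough to be inactive.

At $s=0$, the function $\phi+\lambda_0V$ is stationary at $u^0$, with Hessian

$$\operatorname{diag}\big(1-V_p^2/2,\ 1-1/(4\overline V)\big)\succ0.$$

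Thus $u^0$ solves both problems, with multiplier $\lambda_0$ in (P1). For small $s$, each problem has a unique solution $u^*(s)=p^*(s)+\mathrm jq^*(s)$, which is smooth in $s$.

In both problems $q^*+\lambda V_q(u^*-s)=0$, where $\lambda=\lambda_0$ at $s=0$. Linearizing this equation with (9) gives

$$q^*(s)=-\frac{\operatorname{Im}s}{4\overline V-1}+O(|s|^2). \tag{10}$$

A reactive load therefore moves the optimizer to first order, while it changes the measurement at $u^0$ only to second order.

## V. Theoretical Analysis

Except in the lower bound, Assumptions 1–2 and condition (3) are in force. Global convergence uses the first condition below, and the rate uses the second.

**Assumption 3** (*Mangasarian–Fromovitz condition*). At no point of $\mathcal S$ does a convex combination of the gradients of the active constraints vanish. □

**Assumption 4** (*Regular minimizer*). For the load $s_0$, the point $u^*$ is a local minimizer of (1) with at least one active constraint. Linear independence of the active gradients, strict complementarity and the second-order sufficient condition hold at $u^*$. □

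Where $\nabla\phi\ne0$, decompose the gradient of $u\mapsto\sigma(u,H(u;s))$ as

$$\nabla\sigma=a+b\,\nabla\phi,\qquad a\perp\nabla\phi .$$

A prime denotes the rescaled derivative $\|\nabla\phi\|^{-2}\,d/dt$. The following lemma quantifies the gain in slack.

**Lemma V.1** (*Growth of the slack*). Let $\mathcal K\subseteq\mathcal S$ be compact, with $\nabla\phi\ne0$ on $\mathcal K$. There is a $C^1$ function $\tilde\sigma$ with $|\tilde\sigma-\sigma|\le C\sigma^3$ on $\mathcal K\cap\mathcal S^\circ$ and the following property. Along any solution of $\dot u=F+d(t)$ in $\mathcal K\cap\mathcal S^\circ$ with $\|d\|\le1$,

$$\tilde\sigma'\ge\frac\alpha4\|a\|^2-b\sigma-C\varrho^2,\qquad \varrho:=\sigma+\|d\|+\frac{|\nabla\phi^\top d|}{\sigma}, \tag{11}$$

at almost every time. □

We can now state the main result.

**Theorem V.2** (*Feasibility and exact convergence*). Let $u(t)$ solve (5) or (7), with $u(0)\in\mathcal S^\circ$.

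(i) The solution exists and lies in $\mathcal S^\circ$ for all $t\ge0$, and $\phi(u(t))$ is nonincreasing.

(ii) Under Assumption 3, every limit point of $u(t)$ is a KKT point of (1). If the KKT points are isolated, $u(t)$ converges to one of them. △

Under Assumption 4, the minimizer continues to a minimizer $u^*(s)$ for $s$ near $s_0$ [15]. Write $\Delta:=\phi(u)-\phi(u^*(s))$.

**Theorem V.3** (*Exponential rate*). Under Assumption 4, there are a neighborhood $\mathcal U$ of $u^*$ and constants $c,C$ with the following property. For all $s$ near $s_0$ and all $u(0)\in\mathcal U\cap\mathcal S^\circ$, the solution of (5) satisfies

$$\Delta(t)\le2e^{-ct}\Delta(0),\qquad \|u(t)-u^*(s)\|^2\le C\Delta(t),\qquad t\ge0 .$$ △

**Proposition V.4** (*Training and measurement errors*). In the setting of Theorem V.3, let $\epsilon$ be sufficiently small, $\epsilon^{\mathsf{NN}}\le\epsilon$ and $\epsilon_n\le\epsilon^7$. If $u(0)\in\mathcal U$ has slack at least $6\epsilon^2$, the solution of (8) remains strictly feasible and

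$$\|u(t)-u^*(s)\|\le C\big(e^{-ct}\sqrt{\Delta(0)}+\epsilon\big),\qquad t\ge0 .$$

The constants do not depend on $\epsilon$. △

None of these bounds contains a linearization error. The last result shows when that error is unavoidable.

**Theorem V.5** (*Lower bound*). For the feeder of Section IV there are $c,E_0>0$ such that the following holds for $0<E\le E_0$. Let $\mathcal U_E$ be the disk $|u-u^0|\le E$. Let $\mathcal F$ be any map that is locally Lipschitz near the inputs $(u,V(u-s))$ with $u\in\mathcal U_E$ and $|s|\le E$. Suppose that, for some $r\ge0$, the closed loop (2) has one of the following properties for all $|s|\le E$.

(i) In (P1) or in (P2), every trajectory from $\mathcal U_E$ satisfies $\limsup_{t\to\infty}|u(t)-u^*(s)|\le r$.

(ii) In (P1), there is a time $T$ such that every trajectory from $\mathcal U_E\cap\mathcal S^\circ$ remains feasible and satisfies $|u(t)-u^*(s)|\le r$ for $t\ge T$.

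Then $r\ge cE$. △

**Remark V.6** (*Sharpness*). For $u\in\mathcal U_E$ and $|s|\le E$, the linearization at $u^0$ has Jacobian error $O(E)$. By (i), an estimate that holds on a full neighborhood, as in [1, Theorem V.2], must in general keep a term of that order. This is true for every network size and training method. The example satisfies the standard second-order condition, though not the convexity of voltage magnitudes in [1, Assumption 2].

On (P1), controller (5) has property (ii) for every $r>0$, so the regularity of $\mathcal F$ at the voltage limit is essential. Controller (7) is smooth and exact, so the common time $T$ is essential too. Finally, all inputs in (i) for (P2) are strictly feasible. Hence no controller that is locally Lipschitz on strictly feasible inputs extends Theorem V.2 to all costs with a voltage term. □

**Remark V.7** (*Practical limitations*). The oscillation in (5) has bounded speed but unbounded frequency. The tolerance $\epsilon_n\le\epsilon^7$ is far more demanding than the linear dependence on measurement error in [1]. The controllers also never increase the cost, and they do not recover from a load change that makes the setpoint infeasible. They establish what the architecture (2) can achieve in principle; we have not tested them numerically. □

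## VI. Conclusions

For constant loads and convex setpoint costs, a memoryless controller with exact measurements can reach the KKT set of the true AC OPF from every strictly feasible point, under a constraint qualification, without violating a limit. The linearization terms in [1] are therefore not forced by the absence of load data and memory alone. The optimality term does become unavoidable for locally Lipschitz controllers that converge from a full neighborhood, or that are feasible and converge uniformly. The best dependence on measurement error, and the case of time-varying loads, remain open.

## Appendix

On $\mathcal S^\circ$ we have $\min_k y_k/m\le\sigma\le\min_k y_k$, so $\sigma$ is continuous on $\mathcal S$. Since $\sum_k\sigma/y_k=1$,

$$\nabla\sigma=\sum_k w_k\nabla y_k,\qquad w_k:=(\sigma/y_k)^2,\qquad \frac1m\le\sum_k w_k\le1. \tag{12}$$

Hence $\|a\|\le\|\nabla\sigma\|\le B$. Differentiating again gives $\|\nabla^2\sigma\|\le C/\sigma$.

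### A. Proof of Lemma V.1

Regard $z$ as a function of two independent variables $(\sigma,\tau)$, and put $R:=zz^\top-I$. Then $\|z\|\le2\sqrt n$ and $\|R\|\le4n$.

Let $j$ be the smallest index with $\chi(2^j\sigma)\ne0$. The frequencies present in (4) are distinct. They, their sums and their nonzero differences all have modulus at least $16^j\ge(2\sigma)^{-4}$.

By the product formula for cosines, the constant term of $z_iz_l$ is $\delta_{il}\sum_j\chi(2^j\sigma)^2=\delta_{il}$. Thus neither $z$ nor $R$ has a constant term. Their termwise antiderivatives in $\tau$, denoted $\hat z$ and $\hat R$, are smooth and satisfy

$$\|\hat z\|+\|\hat R\|\le C\sigma^4,\qquad \|\partial_\sigma\hat z\|+\|\partial_\sigma\hat R\|\le C\sigma^3. \tag{13}$$

Define

$$\tilde\sigma:=\sigma+\sigma^{-1}\big(a^\top\hat z+\alpha\,a^\top\hat Ra\big).$$

By (13), $|\tilde\sigma-\sigma|\le C\sigma^3$.

We compute the derivative. Put $e:=d/\|\nabla\phi\|^2$. Since $Q\nabla\sigma=\|\nabla\phi\|^2a$,

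$$\sigma'=-b\sigma+a^\top z+\nabla\sigma^\top e,\qquad \phi'=-\sigma+\nabla\phi^\top e.$$

Therefore $\tau'=-\sigma(1-\mu)$, where

$$\mu:=\alpha\sigma'+\frac{\nabla\phi^\top e}{\sigma}=\alpha\,a^\top z+O(\varrho).$$

We have $\sigma'=O(1)$ and $a'=O(1/\sigma)$. By (13), differentiating the correction in $\tilde\sigma$ through $\sigma$ or $a$ contributes $O(\sigma^2)$. Differentiating it through $\tau$ contributes $-(1-\mu)(a^\top z+\alpha a^\top Ra)$. Hence

$$\tilde\sigma'=-b\sigma+\mu\,a^\top z-\alpha a^\top Ra+\alpha\mu\,a^\top Ra+\nabla\sigma^\top e+O(\sigma^2).$$

Next, $\nabla\sigma^\top e=a^\top e+b\nabla\phi^\top e=O(\varrho\|a\|+\varrho\sigma)$. Substituting for $\mu$ and using $(a^\top z)^2-a^\top Ra=\|a\|^2$, we get

$$\tilde\sigma'=\alpha\|a\|^2-b\sigma+\alpha^2(a^\top z)(a^\top Ra)+O(\varrho\|a\|+\varrho\sigma).$$

By (3), the third term has modulus at most $8n^{3/2}B\alpha^2\|a\|^2\le\frac\alpha2\|a\|^2$. By Young's inequality and $\sigma\le\varrho$, the last term has modulus at most $\frac\alpha4\|a\|^2+C\varrho^2$. This proves (11).

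The constants depend on the load only through bounds on the $y_k$ and their first two derivatives. They are therefore locally uniform in $s$. △

### B. Proof of Theorem V.2

We treat (5) first. Here $d=0$ and $\varrho=\sigma$.

*Feasibility.* The closed-loop field is locally Lipschitz and bounded on the open set $\mathcal S^\circ$. If the maximal solution ended at a finite time, it would converge to a point $\bar u\in\mathcal S$ with $\sigma(\bar u)=0$.

If $\nabla\phi(\bar u)\ne0$, then near $\bar u$ we have $\sigma/2\le\tilde\sigma\le2\sigma$, and (11) gives $d\tilde\sigma/dt\ge-C\tilde\sigma$. So $\sigma$ cannot vanish in finite time.

If $\nabla\phi(\bar u)=0$, then $\|\dot u\|\le C\|\nabla\phi(u)\|\le C\|u-\bar u\|$. So $\bar u$ cannot be reached in finite time. Together with (6), this proves (i).

*The limit set.* The set $\Omega$ of limit points is nonempty, compact and connected, and $\phi$ is constant on it. If $\Omega$ contains a critical point of $\phi$, then by convexity all its points minimize $\phi$ over $\mathbb R^n$. They are KKT points with zero multipliers.

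Otherwise, the trajectory eventually stays in a compact set $\mathcal K$ as in Lemma V.1. The right side of (6) is integrable and uniformly continuous in time, so it tends to zero. Thus $\sigma\to0$, and for large times $0<\tilde\sigma\to0$.

Let $\Omega_+$, respectively $\Omega_-$, be the set of points of $\Omega$ where some convex combination of the active gradients $\nabla y_k$ is a positive, respectively negative, multiple of $\nabla\phi$. The points of $\Omega_+$ are KKT points. Both sets are closed, because Assumption 3 excludes the multiple zero in a limit. They are disjoint, because a common point would yield a vanishing convex combination.

We use the following observation:

(∗) If points of $\mathcal S^\circ$ converge to $\bar u\in\Omega$ with $a\to0$ and $b\to\bar b$, then $\bar b\ne0$ and $\bar u\in\Omega_{\operatorname{sign}\bar b}$.

To see this, pass to a subsequence along which the weights in (12) converge. The limit weights vanish on inactive constraints, have sum at least $1/m$, and satisfy $\sum_k\bar w_k\nabla y_k=\bar b\nabla\phi$. Assumption 3 gives $\bar b\neq0$.

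*Step 1: $\Omega=\Omega_+\cup\Omega_-$.* Suppose $\bar u\in\Omega$ lies in neither set. Since $b$ is bounded, (∗) shows that $\|a\|\ge c$ at the strictly feasible points of some ball around $\bar u$. By (11), $\tilde\sigma'$ is bounded below by a positive constant in this ball at all large times.

The trajectory enters the concentric ball of half the radius at arbitrarily large times. Its speed is bounded, so it then spends at least a fixed time in the full ball. During that time $\tilde\sigma$ increases by a fixed amount, which contradicts $\tilde\sigma\to0$.

*Step 2: $\Omega=\Omega_+$.* By connectedness, the only alternative is $\Omega=\Omega_-$. In that case (∗) gives $c>0$ such that, at every large time, either $\|a\|\ge c$ or $b\le-c$. In both cases

$$\tilde\sigma'\ge\frac\alpha4\|a\|^2-b\sigma-C\sigma^2>0$$

once $\sigma$ is small. This contradicts $0<\tilde\sigma\to0$.

Hence all limit points are KKT points. If these are isolated, the connected set $\Omega$ is a single point.

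Finally, along a solution of (5), the factor $e^{-1/\sigma}$ is at most one and is bounded away from zero on compact time intervals. The solution of (7) therefore traverses the same entire path, and the conclusions carry over. △

### C. Proof of Theorem V.3

We first show that there is a closed ball $\mathcal B$ around $u^*(s_0)$ such that, for $s$ near $s_0$ and $u\in\mathcal B\cap\mathcal S^\circ$,

$$c\big(\|u-u^*\|^2+\sigma\big)\le\Delta\le C\big(\sigma+\|a\|^2\big). \tag{14}$$

Here and below $u^*=u^*(s)$.

Let $\mathcal I$ be the active set at $s_0$, and define

$$\Theta(u,\lambda):=\Big(\nabla\phi-\sum_{k\in\mathcal I}\lambda_k\nabla y_k,\ (y_k)_{k\in\mathcal I}\Big).$$

Under Assumption 4, $\Theta$ has a nonsingular Jacobian at the KKT pair [15]. The pair $(u^*,\lambda^*)$ therefore varies continuously with $s$, with active set $\mathcal I$ and $\lambda^*>0$. Near this pair, $\|u-u^*\|\le C\|\Theta(u,\lambda)\|$. Linear independence also gives $\nabla\phi(u^*)\ne0$.

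*Lower estimate.* Put $\mathcal L:=\phi-\sum_{\mathcal I}\lambda_k^*y_k$. For large $\kappa$, the function $\mathcal L+\kappa\sum_{\mathcal I}y_k^2$ has zero gradient and positive definite Hessian at $u^*$. It equals $\phi$ at $u^*$ and is at most $\phi$ at nearby feasible points. Hence $\Delta\ge c\|u-u^*\|^2$. Moreover,

$$\Delta=\sum_{k\in\mathcal I}\lambda_k^*y_k+O(\|u-u^*\|^2). \tag{15}$$

Since $y_k\ge\sigma$, it follows that $\sigma\le C\Delta$.

*Upper estimate.* If it failed, there would be a sequence of strictly feasible pairs $(u,s)\to(u^*(s_0),s_0)$ with $(\sigma+\|a\|^2)/\Delta\to0$. In particular $a\to0$. Pass to a subsequence with $w\to\bar w$ and $b\to\bar b$.

For $k\notin\mathcal I$ we have $w_k=O(\sigma^2)$. By (12) and linear independence, $\bar w_k=\bar b\lambda_k^*$ for $k\in\mathcal I$. Since $\sum_k\bar w_k\ge1/m$, we get $\bar b>0$ and $\bar w_k>0$ on $\mathcal I$.

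Thus $y_k=\sigma/\sqrt{w_k}=O(\sigma)$ on $\mathcal I$. The numbers $\lambda_k:=w_k/b$ tend to $\lambda_k^*$, and (12) gives $\Theta(u,\lambda)=O(\|a\|+\sigma)$. So $\|u-u^*\|=O(\|a\|+\sigma)$. By (15), $\Delta=O(\sigma+\|a\|^2)$, a contradiction. This proves (14).

*The rate.* Shrink $\mathcal B$ and the neighborhood of $s_0$ so that Lemma V.1 applies on $\mathcal B\cap\mathcal S$ with $|\tilde\sigma-\sigma|\le\sigma/10$. By (14), there is a neighborhood $\mathcal U$ from which no strictly feasible path with nonincreasing cost leaves $\mathcal B$.

For use in the next proof, consider any such path that solves $\dot u=F+d$ with $\|d\|\le1$ and

$$\Delta'\le-\sigma/2,\qquad \varrho\le C\sqrt\sigma. \tag{16}$$

Solutions of (5) satisfy (16). Combining (11) and (14) gives constants $c_1,C_1>0$ with

$$\tilde\sigma'\ge c_1\Delta-C_1\sigma. \tag{17}$$

Let $W:=\Delta-\theta\tilde\sigma$. By (14), we can choose $0<\theta\le1/(2C_1)$ so that $\Delta/2\le W\le\Delta$. Then

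$$W'\le-\sigma/2-\theta c_1\Delta+\theta C_1\sigma\le-\theta c_1W.$$

Since $\|\nabla\phi\|$ is bounded below on $\mathcal B$, we obtain $\Delta(t)\le2e^{-ct}\Delta(0)$. The distance bound is part of (14). △

### D. Proof of Proposition V.4

The slack is Lipschitz in $\xi$ on bounded sets. For small $\epsilon$, this gives $|\hat\sigma-\sigma|\le C\epsilon^7\le\epsilon^2/4$. The gain $\eta$ therefore vanishes whenever $\sigma\le3\epsilon^2/4$, so the trajectory remains strictly feasible. Also $\dot\phi=-\eta\hat\sigma\|\nabla\phi\|^2\le0$, so it remains in $\mathcal B$.

Let $t_1\le\infty$ be the first time at which $\sigma=3\epsilon^2$. Before $t_1$ we have $\eta=1$ and $\dot u=F+d$, with

$$d=-(\hat\sigma-\sigma)\nabla\phi+Q\big(\mathcal Z^{\mathsf{NN}}(u,\hat\sigma)-z(u,\sigma)\big).$$

By (4), the derivative of $z(u,\sigma)$ in $\sigma$ at fixed $u$ is $O(\sigma^{-3})$. Hence

$$\|d\|\le C(\epsilon^{\mathsf{NN}}+\epsilon^{-6}\epsilon_n)\le C\epsilon,\qquad |\nabla\phi^\top d|\le C\epsilon^7.$$

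Since $\sigma\ge3\epsilon^2$ and $\Delta'=-\hat\sigma$, condition (16) holds. So (17) and $\Delta(t)\le2e^{-ct}\Delta(0)$ hold up to $t_1$.

If $t_1<\infty$, let $t_0$ be the last earlier time with $\sigma=6\epsilon^2$. Then $\tilde\sigma(t_1)\le3.3\,\epsilon^2<5.4\,\epsilon^2\le\tilde\sigma(t_0)$. So $\tilde\sigma'<0$ on a subset of $[t_0,t_1]$ of positive measure. There (17) gives $\Delta\le6C_1\epsilon^2/c_1$, and this bound persists because the cost is nonincreasing.

Thus $\Delta(t)\le2e^{-ct}\Delta(0)+C\epsilon^2$ for all $t$. The claim follows from (14). △

### E. Proof of Theorem V.5

*Indistinguishable loads.* By (9) and (10), the map

$$(u,s)\mapsto\big(u,\ V(u-s)-V(u),\ q^*(s)\big)$$

has an invertible derivative at $(u^0,0)$. By the inverse function theorem, there is $c_0\in(0,1)$ with the following property for all small $E$. If $|\bar u-u^0|\le c_0E$, then some load with $|s|\le E$ satisfies

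$$V(\bar u-s)=V(\bar u),\qquad q^*(s)=c_0E. \tag{18}$$

Take $E_0$ small enough that $\mathcal U_E$ lies in the interior of $\mathcal C$ and $V$ is strictly increasing in $p$ on $\mathcal U_E$ for all $|s|\le E$. Suppose that $r<c_0E/2$.

*An equilibrium at zero load.* Under either hypothesis, some trajectory for $s=0$ has its limit set in the disk $|u-u^0|\le r$. By the Poincaré–Bendixson theorem, this limit set contains an equilibrium or a periodic orbit, and every periodic orbit encloses an equilibrium [16]. So there is $\bar u$ with

$$|\bar u-u^0|\le r,\qquad \mathcal F(\bar u,V(\bar u))=0.$$

Under (ii), this point is feasible. That is immediate if it belongs to the limit set. If it is enclosed by a periodic orbit in the limit set, the ray from $\bar u$ in the direction of increasing $p$ meets the orbit. The meeting point is feasible and has a higher voltage than $\bar u$.

*The same equilibrium at another load.* Choose $s$ as in (18). The controller receives the same input at $\bar u$, so $\bar u$ is also an equilibrium for this load. However,

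$$|\bar u-u^*(s)|\ge q^*(s)-|\operatorname{Im}\bar u|\ge c_0E-r>r.$$

The constant trajectory at $\bar u$ contradicts (i).

Under (ii), the points $\bar u-\delta$ with small real $\delta>0$ lie in $\mathcal U_E$ and are strictly feasible for the load $s$. By continuous dependence on the initial point, their trajectories at time $T$ tend to $\bar u$ as $\delta\to0$. This contradicts (ii).

Hence $r\ge c_0E/2$ in both cases. △
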